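\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Fb}{\bar F}
\newcommand{\Psym}{\mathcal{P}_{\text{sym}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lst}{\leq_{\text{st}}}

\begin{document}
\title{A Counting Proof of (Near) Age Optimality\\ for Synchronized Information Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Sun, Uysal-Biyikoglu, and Kompella studied flows of update packets that share a queue and have synchronized generation and arrival times. They showed that one greedy policy is age-optimal for a single server with i.i.d.\ exponential service times, and that another is near age-optimal among non-preemptive policies for multiple servers with i.i.d.\ New-Better-than-Used service times. We give short, self-contained proofs of these results under the original assumptions. The main step is to count the flows that are fresher than a given level.
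\end{abstract}

\section{Introduction}
A monitor or controller can act only on the updates it has received, and these lose value as they grow old. The \emph{age of information} \cite{Kaul} measures this loss. If the freshest update received by time $t$ was generated at time $U(t)$, then the age is $\Delta(t)=t-U(t)$.

For one flow, sending the last generated packet first is optimal or nearly optimal in several queueing models \cite{Bedewy}. With several flows, the scheduler must also choose a flow. Sun, Uysal-Biyikoglu, and Kompella \cite{SUK} showed that, when generations and arrivals are synchronized, it should choose the stalest one. Their comparisons hold in stochastic order for every time-dependent, symmetric, non-decreasing penalty of the ages. Their proofs use two inductions on sorted age vectors, a separate reduction for policies that idle, an auxiliary policy with shortened services, and a coupling lemma imported from \cite{SKS}.

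In this paper, we prove all three theorems of \cite{SUK} more directly. The contributions are the following.
\begin{itemize}
\item One deterministic observation (Lemma \ref{lem:count}) replaces both inductions. Fix a level $s$. Once a packet generated after $s$ has arrived, each greedy step takes one more flow past $s$, until no flow is left. A delivery by any competing policy takes at most one flow past $s$.

\item For one server with i.i.d.\ exponential service times, this observation and a common Poisson clock give optimality among all causal policies, including those that idle (Theorem \ref{thm1}).

\item For multiple servers with i.i.d.\ New-Better-than-Used (NBU) service times, it gives the lower bound of \cite{SUK} on the age of non-preemptive causal policies (Theorem \ref{thm2}). The count does not need events in the two systems to be simultaneous, so no auxiliary policy is required. The coupling is given by one formula and is verified in full. The same levels yield the additive gap for the average age (Theorem \ref{thm3}), whose proof is omitted in \cite{SUK}.
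\end{itemize}

\section{Related Work}
Serving the flow of maximum age was shown to be optimal in symmetric discrete-time broadcast models in \cite{Kadota,Hsu}. For a single flow with NBU service times, an additive gap from the optimum was established in \cite{Bedewy}. The policies and theorems treated here are those of \cite{SUK}. So is the observation that, under synchronization, a greedy step brings the stalest flow fully up to date. The journal version \cite{SK} adds results on multiple exponential servers, transmission errors, and discrete time, which we do not consider. For NBU service times it follows the proof idea of \cite{SUK}. Induction on sorted age vectors is also the method of later work on related models, such as \cite{BSKS,Wang}.

The closest source for our NBU coupling is the work of Sun, Koksal, and Shroff \cite{SKS16}, \cite[Lemma 2]{SKS}. The idea of comparing a new service in one system with the remainder of a service on the same server in the other system is theirs. We implement it with the usual quantile coupling \cite[Sec.~1.A]{SS} and a rescaled uniform variable, a device related to the total hazard construction \cite{Norros}. The Poisson clock is the classical uniformization method \cite{Lippman}. Dividing packets into old and fresh ones at a fixed time is a known way to compute the mean age; see, e.g., \cite{Parallel}. Here such a division is used to compare policies. None of the lemmas of these papers is assumed below.

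\section{System Model}
\subsection{Notation and Definitions}
Vectors are compared coordinatewise, and $x_{[i]}$ is the $i$-th largest coordinate of $\bm x$. A function is \emph{symmetric} if permuting its arguments does not change its value.

\begin{definition}\emph{Stochastic Ordering \cite{SS}:}
For real processes, $\{X(t),t\geq0\}\lst\{Y(t),t\geq0\}$ means that
\[
\E f(X(t_1),\ldots,X(t_k))\leq \E f(Y(t_1),\ldots,Y(t_k))
\]
for all $t_1,\ldots,t_k$ and all bounded, measurable, non-decreasing $f$.
\end{definition}

We will construct the two processes on one probability space so that, almost surely, $X(t)\leq Y(t)$ for all $t$. This gives the stochastic ordering at once. It also gives $\E\phi(X)\leq\E\phi(Y)$ for every non-decreasing functional $\phi$ of the path for which the expectations exist.

\subsection{Queueing System Model}
Starting at time $0$, packets of $N$ flows pass through a queue with an unlimited buffer and $M$ servers. Any server may send any packet, and it sends one at a time. Service times are i.i.d.\ across servers and time, distributed as a finite random variable $X\geq0$ with $\Fb(x)=\Pr(X>x)$. We call the generation time of a packet its \emph{stamp}.

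\begin{definition}\emph{Synchronized Flows:}
The flows are \emph{synchronized} if, for each $i$, the $i$-th packets of all flows have a common stamp $S_i\geq0$ and a common arrival time $A_i\geq S_i$.
\end{definition}

The sequence $\I=\{S_i,A_i,\ i\geq1\}$ is arbitrary and independent of the service times. In particular, packets may arrive out of order. The newest stamp available at time $t$ is
\[
W(t)=\max\{S_i:A_i\leq t\},
\]
with $\max\emptyset=-\infty$. As in \cite{SUK}, this maximum is taken to exist, so that ``the last generated packet'' has a meaning.

Let $\Pi$ be the set of \emph{causal} policies. Their decisions depend only on the past and present, so the length of a service has no effect before that service ends. Such policies may preempt services and leave servers idle. Let $\Pi_{np}\subset\Pi$ consist of those that never preempt. At any instant, arrivals and completions are processed first, and free servers are then assigned one by one.

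\subsection{Age Metrics}
All policies start from the same finite ages $\Delta_n(0^-)\geq0$. Let $U_n(t)$ be the maximum of $U_n(0^-)=-\Delta_n(0^-)$ and the stamps of the flow-$n$ packets delivered by time $t$. The \emph{age} of flow $n$ is
\[
\Delta_n(t)=t-U_n(t).
\]
We write $\bm\Delta_\pi(t)$ for the vector of ages under policy $\pi$.

Let $\Psym$ be the set of symmetric, non-decreasing functions from $[0,\infty)^N$ to $\mathbb R$. It contains, for example, the maximum age and the average age $p_{\text{avg}}(\bm\Delta)=\frac1N\sum_n\Delta_n$. A different penalty $p_t\in\Psym$ may be used at each time $t$.

\section{Multi-flow Update Scheduling}
This section states the three theorems of \cite{SUK} and explains the idea of each proof. The complete proofs are in the appendices.

\subsection{Multiple Flows, Single Server, Exponential Service Times}
\begin{definition}\emph{Preemptive Maximum Age First, Last Generated First Served (MAF-LGFS) policy:}
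At every moment, among the flows with undelivered packets in the system, select one of largest age and serve its undelivered packet of largest stamp. Ties may be resolved in any way.
\end{definition}

\begin{theorem}\label{thm1}
Suppose that (i) $M=1$, (ii) the flows are synchronized, and (iii) the service times are i.i.d.\ exponential. Let $P$ be the preemptive MAF-LGFS policy. Then, for every $\I$, every choice of $p_t\in\Psym$, and every $\pi\in\Pi$,
\begin{align*}
&[\{p_t(\bm\Delta_P(t)),t\geq0\}\mid\I]\\
&\qquad\lst[\{p_t(\bm\Delta_\pi(t)),t\geq0\}\mid\I].
\end{align*}
Moreover, $P$ minimizes $\E[\phi(\{p_t(\bm\Delta_\pi(t)),t\geq0\})\mid\I]$ over $\pi\in\Pi$ for every non-decreasing functional $\phi$ for which the expectations exist.
\end{theorem}
\begin{proof}[Proof idea]
Drive both policies by one Poisson clock. Policy $\pi$ can deliver only at a tick, and $P$ takes a greedy step at every tick. Hence $P$ has at least as many flows above each level as $\pi$ does. See Appendix \ref{app1}.
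\end{proof}

\subsection{Multiple Flows, Multiple Servers, NBU Service Times}
\begin{definition}\emph{NBU Distributions:}
The service time $X$ is \emph{New-Better-than-Used} if
\begin{equation}\label{eq:nbu}
\Fb(a+x)\leq\Fb(a)\Fb(x)\quad\text{for all }a,x\geq0.
\end{equation}
\end{definition}

Define $\widehat U_n(t)$ in the same way as $U_n(t)$, with the same initial value, but using the packets that have \emph{started} service by time $t$. The \emph{Age of Served Information} \cite{SUK} is
\[
\Xi_n(t)=t-\widehat U_n(t)\leq\Delta_n(t),
\]
and $\bm\Xi_\pi(t)$ is the corresponding vector under policy $\pi$.

\begin{definition}\emph{Non-preemptive Maximum Age of Served Information First, Last Generated First Served (MASIF-LGFS) policy:}
Whenever a server is free and packets are waiting, select a flow of largest $\Xi_n$ among those with waiting packets, and start its waiting packet of largest stamp. Update $\Xi_n$ before assigning another server. Ties may be resolved in any way.
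\end{definition}

\begin{theorem}\label{thm2}
Suppose that (i) the flows are synchronized and (ii) the service times are NBU and i.i.d.\ across servers and time. Let $P$ be the non-preemptive MASIF-LGFS policy. Then, for every $\I$, every choice of $p_t\in\Psym$, and every $\pi\in\Pi_{np}$,
\begin{align*}
&[\{p_t(\bm\Xi_P(t)),t\geq0\}\mid\I]\\
&\qquad\lst[\{p_t(\bm\Delta_\pi(t)),t\geq0\}\mid\I].
\end{align*}
Moreover, for every non-decreasing functional $\phi$ for which the expectations exist,\footnote{The corresponding display in \cite{SUK} has the subscript ``prmp, MAF-LGFS,'' which we read as a misprint for the policy of the theorem.}
\begin{align*}
&\E[\phi(\{p_t(\bm\Xi_P(t)),t\geq0\})\mid\I]\\
&\quad\leq\inf_{\pi\in\Pi_{np}}\E[\phi(\{p_t(\bm\Delta_\pi(t)),t\geq0\})\mid\I]\\
&\quad\leq\E[\phi(\{p_t(\bm\Delta_P(t)),t\geq0\})\mid\I].
\end{align*}
\end{theorem}
\begin{proof}[Proof idea]
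Run $P$ first. When $\pi$ starts a service, compute its length from the unused randomness of the service that $P$ is running on the same server. By \eqref{eq:nbu}, that server becomes free in $P$ no later than in $\pi$. Each delivery of $\pi$ is thus matched with a greedy step of $P$, and the same count applies. See Appendix \ref{app2}.
\end{proof}

For the average age, this lower bound is within one mean service time of what $P$ achieves. Write
\[
\bar\Delta_\pi=\limsup_{T\to\infty}\frac1T\,
\E\Big[\int_0^T p_{\text{avg}}(\bm\Delta_\pi(t))\,dt\;\Big|\;\I\Big].
\]

\begin{theorem}\label{thm3}
With the assumptions and the policy $P$ of Theorem \ref{thm2}, for every $\I$,
\[
\inf_{\pi\in\Pi_{np}}\bar\Delta_\pi\leq\bar\Delta_P
\leq\inf_{\pi\in\Pi_{np}}\bar\Delta_\pi+\E[X].
\]
\end{theorem}
\begin{proof}[Proof idea]
The process $U_n$ passes each level at most one service time after $\widehat U_n$ does. Integrate over the levels. See Appendix \ref{app3}.
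\end{proof}

\section{Conclusion}
For synchronized flows, both stochastic comparisons of \cite{SUK} follow from matching each delivery of a competing policy with a greedy step taken between the arrival and the delivery of that packet. Synchronization ensures that every such step reaches the newest stamp. The assumptions on the service times are needed only to produce the matching.

\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1709.04956.
\bibitem{SUK} Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, ``Age-optimal updates of multiple information flows,'' in \emph{IEEE INFOCOM Age of Information Workshop}, 2018; arXiv:1801.02394.
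\bibitem{SKS} Y. Sun, C. E. Koksal, and N. B. Shroff, ``Near delay-optimal scheduling of batch jobs in multi-server systems,'' arXiv:2309.16880.
\bibitem{Kadota} I. Kadota, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Minimizing the age of information in broadcast wireless networks,'' in \emph{Proc. Allerton Conf.}, 2016.
\bibitem{Hsu} Y.-P. Hsu, E. Modiano, and L. Duan, ``Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals,'' \emph{IEEE Trans. Mobile Comput.}, vol. 19, 2020.
\bibitem{SK} Y. Sun and S. Kompella, ``Age-optimal multi-flow status updating with errors: A sample-path approach,'' arXiv:2310.00243, 2023.
\bibitem{BSKS} A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, ``Age-optimal sampling and transmission scheduling in multi-source systems,'' arXiv:1812.09463, 2018.
\bibitem{Wang} X. Wang, J. Zhang, X. Cheng, and Y. Zhao, ``Regret for age-of-information scheduling under non-stationary channels,'' arXiv:2611.39560, 2026.
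\bibitem{SKS16} Y. Sun, C. E. Koksal, and N. B. Shroff, ``On delay-optimal scheduling in queueing systems with replications,'' arXiv:1603.07322, 2016.
\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\bibitem{Norros} I. Norros, ``A compensator representation of multivariate life length distributions, with applications,'' \emph{Scand. J. Statist.}, vol. 13, 1986.
\bibitem{Lippman} S. A. Lippman, ``Applying a new device in the optimization of exponential queuing systems,'' \emph{Oper. Res.}, vol. 23, 1975.
\bibitem{Parallel} ``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm1}}\label{app1}
Throughout the appendices, we condition on $\I$ and on any random choices internal to the policies, which are independent of the service times.

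We begin with the counting lemma used in both comparisons. Let $L_1(t),\ldots,L_N(t)\leq t$ be non-decreasing functions with $L_n(0^-)=U_n(0^-)$. They will be the stamps $U_n$ of policy $P$ in this appendix, and its stamps $\widehat U_n$ in the next. Steps taken at the same time $r$ are performed in order, and $L_n(r)$ is the value after all of them.

\begin{definition}\emph{Refresh:}
A \emph{refresh} at time $r$ is a step that selects a flow with the smallest $L_n$ and replaces $L_n$ by $\max\{L_n,W(r)\}$. If all $L_n$ are already at least $W(r)$, the refresh changes nothing and is called \emph{void}. At such a moment we may record as many void refreshes as we wish.
\end{definition}

\begin{lemma}\emph{(Counting Lemma)}\label{lem:count}
Fix a sample path of a policy $\pi$. Suppose that each packet delivered by $\pi$ is matched with a refresh that occurs no earlier than its arrival and no later than its delivery, and that different packets are matched with different refreshes. Then, for all $t\geq0$ and $p\in\Psym$,
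\[
p(t-L_1(t),\ldots,t-L_N(t))\leq p(\bm\Delta_\pi(t)).
\]
\end{lemma}
\begin{proof}
Let $U_n$ refer to $\pi$. We claim that, for every level $s$,
\begin{equation}\label{eq:count}
\#\{n:L_n(t)>s\}\geq\#\{n:U_n(t)>s\}.
\end{equation}
This is clear if the left side is $N$. Otherwise $\min_nL_n\leq s$ at all times up to $t$. The two counts agree at time $0^-$, and neither can decrease. Each unit increase of the right count by time $t$ is caused by the delivery of a packet with stamp above $s$. That packet has arrived by the time $r\leq t$ of its refresh, so $W(r)>s$. This refresh therefore increases the left count by one, which proves \eqref{eq:count}.

For $s=L_{[i]}(t)$, the left side of \eqref{eq:count} is less than $i$. Hence $U_{[i]}(t)\leq L_{[i]}(t)$ for each $i$. The lemma follows because $p$ is symmetric and non-decreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\mu$ be the service rate. By memorylessness, under any causal policy the packet in service is delivered at rate $\mu$, whatever the history. We may therefore run $P$ and $\pi$ with one Poisson process of rate $\mu$: at each of its points, each policy delivers the packet it is serving, if any. Almost surely no point is an arrival time.

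Let $L_n$ be the stamp $U_n$ under $P$, and consider a Poisson point $r$. Suppose that $\min_nL_n<W(r)$ just before $r$. By synchronization, every flow attaining this minimum has an undelivered packet with stamp $W(r)$, and $P$ is serving one of these packets. Its delivery is a refresh. If instead $\min_nL_n\geq W(r)$, there is a void refresh at $r$.

So every Poisson point carries a refresh. Match each delivery of $\pi$ with the refresh at the same point. By Lemma \ref{lem:count}, almost surely $p_t(\bm\Delta_P(t))\leq p_t(\bm\Delta_\pi(t))$ for all $t$, which gives both assertions.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{app2}
Taking $a=x=0$ in \eqref{eq:nbu} shows that $\Fb(0)$ is $0$ or $1$. If it is $0$, then services take no time, $P$ serves every packet on arrival, and the theorem is immediate. Assume that $\Fb(0)=1$. For $0<z<1$, put $G(z)=\min\{x\geq0:\Fb(x)\leq z\}>0$. Then
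\begin{equation}\label{eq:quantile}
G(z)\leq x\iff\Fb(x)\leq z.
\end{equation}
In particular, $G$ maps a uniform variable to a copy of $X$, whether or not $X$ has atoms.

Number the services of each policy in the order in which they start. By causality, the start time, server, and packet of a service are determined by the lengths of the services with smaller numbers. Let $Z_1,Z_2,\ldots$ and $Z_1',Z_2',\ldots$ be independent and uniform on $(0,1)$.

First run $P$, giving its $j$-th service the length $G(Z_j)$. If this service starts at $v_j$, then by \eqref{eq:quantile} it is in progress at time $\tau\geq v_j$ exactly when $Z_j<\Fb(\tau-v_j)$.

Then run $\pi$, giving its $k$-th service the length $G(Y_k)$, where $Y_k\in(0,1)$ is defined recursively as follows. Suppose that this service starts at time $\tau_k$, and that service $j$ of $P$ is then in progress on the same server. We say that $k$ \emph{borrows from} $j$, and set
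\begin{equation}\label{eq:coupling}
Y_k=\frac{Z_j}{\Fb(\tau_k-v_j)}.
\end{equation}
If that server is idle in $P$ at time $\tau_k$, or if $\pi$ has no $k$-th service, set $Y_k=Z_k'$.

\begin{lemma}\emph{(Coupling Lemma)}\label{lem:couple}
If $X$ is NBU and $\pi\in\Pi_{np}$, this construction has the following properties.
\begin{itemize}
\item[1.] If $k$ borrows from $j$, then service $j$ of $P$ ends no later than service $k$ of $\pi$. No other service borrows from $j$.
\item[2.] The variables $Y_1,Y_2,\ldots$ are independent and uniform. Thus the run of $\pi$ has the correct distribution.
\end{itemize}
\end{lemma}
\begin{proof}
1. Put $a=\tau_k-v_j$ and $x=G(Y_k)$. By \eqref{eq:nbu}, \eqref{eq:quantile}, and \eqref{eq:coupling},
\[
\Fb(a+x)\leq\Fb(a)\Fb(x)\leq\Fb(a)Y_k=Z_j.
\]
Hence $v_j+G(Z_j)\leq\tau_k+x$. Since $\pi$ does not preempt, service $j$ is over by the time $\pi$ next uses this server.

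2. Fix $k$ and write $Y_{<k}=(Y_1,\ldots,Y_{k-1})$. Let $B_j$ be the event that $k$ borrows from $j$, and let $B_0$ be the event that none of $B_1,B_2,\ldots$ occurs. We show that
\begin{equation}\label{eq:indep}
\Pr(B_j,\,Y_{<k}\in H,\,Y_k\leq y)=y\Pr(B_j,\,Y_{<k}\in H)
\end{equation}
for all $j\geq0$, Borel sets $H$, and $y\in(0,1)$. Summing over $j$ then proves that $Y_k$ is uniform and independent of $Y_{<k}$. For $j=0$, \eqref{eq:indep} holds because neither $B_0$ nor $Y_{<k}$ depends on $Z_k'$.

For $j\geq1$, fix all the underlying variables except $Z_j$. Suppose that $B_j$ occurs for some value of $Z_j$. This value lies in $(0,c)$, where $c=\Fb(\tau_k-v_j)$. Now move $Z_j$ anywhere in $(0,c)$. Service $j$ is still in progress at the original time $\tau_k$, so the run of $P$ through that time is unchanged. The first $k-1$ services of $\pi$ started by that time and, by part 1, did not borrow from $j$. They are therefore unchanged too, one after another. So $Y_{<k}$, $\tau_k$, and $c$ keep their values, and $B_j$ still occurs.

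Any two intervals $(0,c)$ obtained in this way overlap, and so they have the same $c$. Thus, with the other variables fixed, either $B_j$ is empty, or $B_j=\{Z_j<c\}$ for a constant $c$. In the latter case $Y_{<k}$ is constant on $B_j$ and $Y_k=Z_j/c$ there. Integrating over $Z_j$, and then over the other variables, gives \eqref{eq:indep}.
\end{proof}

Both runs have i.i.d.\ positive service times. Almost surely each starts only finitely many services in a bounded interval, so the construction covers all $t\geq0$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $L_n$ be the stamp $\widehat U_n$ under $P$. By synchronization, a flow with $L_n<W(r)$ at time $r$ has a waiting packet with stamp $W(r)$. Hence, whenever a server of $P$ is free, one of two things happens. If $\min_nL_n<W(r)$, the server starts such a packet from a flow with the smallest $L_n$, which is a refresh. Otherwise we record a void refresh.

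Consider a packet that $\pi$ serves from time $\tau$ to time $\nu$. If this service does not borrow, its server is idle in $P$ at time $\tau$, and we match the packet with a new void refresh at $\tau$. If it borrows from $j$, we match the packet with the refresh made by that server when service $j$ ends. By Lemma \ref{lem:couple}, this refresh occurs in $(\tau,\nu]$ and is matched with no other packet.

The packet arrived by time $\tau$, so Lemma \ref{lem:count} applies. Almost surely,
\begin{equation}\label{eq:path}
p_t(\bm\Xi_P(t))\leq p_t(\bm\Delta_\pi(t))\quad\text{for all }t\geq0.
\end{equation}
This gives the stochastic ordering and the first inequality between expectations. The second holds because $P\in\Pi_{np}$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{app3}
\begin{proof}
Consider flow $n$ under $P$. For $0\leq t\leq T$,
\[
\Delta_n(t)-\Xi_n(t)
=\int_{-\Delta_n(0^-)}^{T}\bm 1\{U_n(t)\leq s<\widehat U_n(t)\}\,ds.
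\]
Fix $s$ in this range. Let $J$ be the number of the first service given to a flow-$n$ packet with stamp above $s$. The indicator can equal $1$ only while service $J$ is in progress, and it vanishes if there is no such service. The event $\{J=j\}$ depends only on $Z_1,\ldots,Z_{j-1}$. So the expected time for which the indicator equals $1$ is at most
\[
\sum_{j\geq1}\E\big[\bm 1\{J=j\}G(Z_j)\big]
=\sum_{j\geq1}\Pr(J=j)\,\E[X]\leq\E[X].
\]
By Tonelli's theorem,
\[
\E\int_0^T(\Delta_n(t)-\Xi_n(t))\,dt\leq(T+\Delta_n(0^-))\,\E[X].
\]
Average over $n$, apply \eqref{eq:path} with $p_t=p_{\text{avg}}$, divide by $T$, and take the upper limit as $T\to\infty$. This gives $\bar\Delta_P\leq\bar\Delta_\pi+\E[X]$ for every $\pi\in\Pi_{np}$. The other inequality holds because $P\in\Pi_{np}$.
\end{proof}

\end{document}
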